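\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Arrivals and departures in an $M/M/1$-PS queue]{On the arrivals and departures seen by a customer in an $M/M/1$ Processor Sharing queue: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a tagged customer in a stationary $M/M/1$ processor sharing queue with load $0<\rho<1$. Guillemin and Quintuna showed by spectral theory that the numbers of arrivals and of departures during the stay of this customer have the same law. They expressed this law as a double series of integrals and found its exact asymptotic behavior. We give shorter proofs of these results. The equality in law follows by reversing a path. We then show that the common law is given by one integral of a positive elementary function, to which Laplace's method applies directly. No operator theory is used, and orthogonal polynomials enter only to recover the original series.
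\end{abstract}

\maketitle

\section{Introduction}

Under processor sharing (PS), a model of time-shared computers due to Kleinrock~\cite{Kleinrock}, a server divides its capacity equally among the customers present. For the $M/M/1$-PS queue, the conditional Laplace transform of the sojourn time goes back to Coffman, Muntz and Trotter~\cite{CMT}, and its distribution was studied in~\cite{Morrison,GB,ZK}. This distribution is closely tied to the waiting time under random order of service~\cite{Cohen}, whose tail was determined by Pollaczek~\cite{Pollaczek} and Flatto~\cite{Flatto}.

Guillemin and Quintuna~\cite{GQ} measured the stay of a tagged customer by the number $\alpha$ of arrivals and the number $\delta$ of departures that occur during it. Their main result \cite[Corollary~2 and Proposition~2]{GQ} concerns the stationary queue with load $0<\rho<1$ and has three parts. First, $\alpha$ and $\delta$ have the same distribution. Second, this distribution is a double series of integrals of Pollaczek polynomials. Third, as $j\to\infty$,
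\begin{equation}\label{asymp}
\P(\delta=j)\sim \frac{4}{1-\rho}\,e^{2\frac{1+\rho}{1-\rho}}
\sqrt{\frac83\left(\frac{\pi}{2}\right)^{5/3}}\;
j^{-5/6}\,e^{-3(\pi/2)^{2/3}j^{1/3}}\left(\frac{4\rho}{(1+\rho)^2}\right)^{j}.
\end{equation}
Their proof, the only one we know of, starts from the spectral resolution of a selfadjoint operator. To reach~\eqref{asymp}, they cut the double series into three pieces, bound two of them, and sum the third with the generating function of the polynomials.

In this paper, we prove the three parts more directly. The first two take a few lines each. For the third, we replace the series by the exact formula
\begin{equation}\label{exact}
\P(\delta=j)=\frac{8(1-\rho)}{(1+\rho)^2}\left(\frac{4\rho}{(1+\rho)^2}\right)^{j}\int_0^\infty\frac{\tau\,\omega(\tau)}{(1+\tau^2)^{j+1}}\,d\tau,\qquad j\ge0,
\end{equation}
where
\begin{equation}\label{omega}
\omega(\tau)=\frac{\exp\left(\frac{2}{\tau}\arctan\frac{\tau}{c}\right)}{(c^2+\tau^2)(1+e^{\pi/\tau})},\qquad c=\frac{1-\rho}{1+\rho}.
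\end{equation}
This formula, which appears to be new, leaves no series to truncate. Its proof needs only a differential equation with constant coefficients and the residue theorem.

Several of the ideas are classical. Path reversal is a standard tool~\cite{Kelly}. The solution checked in Lemma~\ref{lemgen} is suggested by the time change that turns a PS queue into a branching process~\cite{Yashkov,Grishechkin} and by Kendall's solution of the linear birth-and-death process~\cite{Kendall}; it is the analogue for $\alpha$ of the transform in~\cite{CMT}. For the sojourn time, inversion through boundary values on a cut can be found in~\cite[Section~3]{ZK}, where it yields Pollaczek's integral formula. Our last Laplace integral is the one evaluated in~\cite{GQ}, following~\cite{Flatto}.

Section~\ref{model} fixes the notation. The generating function of $\alpha$ is studied in Section~\ref{generating}, and the three parts of the result are proved in Section~\ref{distributions}. Section~\ref{conclusion} contains closing remarks.

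\section{Model description}\label{model}

Customers arrive at rate $\rho\in(0,1)$ and have exponential service requirements with mean $1$. The tagged customer enters the queue in the stationary regime, and therefore finds $N_0$ other customers, with $\P(N_0=n)=(1-\rho)\rho^n$.

We follow the number of other customers from one event to the next. From state $n\geq 0$, it moves to $n+1$ or to $n-1$ with respective probabilities
$$
a_{n,n+1}=\frac{\rho}{1+\rho},\qquad a_{n,n-1}=\frac{n}{(n+1)(1+\rho)}.
$$
With the remaining probability $\frac{1}{(n+1)(1+\rho)}$, the tagged customer leaves and the path stops. This happens eventually, since busy periods are almost surely finite. Let $A=(a_{n,m})_{n,m\geq0}$, with $a_{n,m}=0$ for $|n-m|\neq1$. The probability that the complete path is $(n_0,\dots,n_k)$ equals
\begin{equation}\label{path}
\frac{1-\rho}{1+\rho}\;\frac{\rho^{n_0}\,a_{n_0,n_1}\cdots a_{n_{k-1},n_k}}{n_k+1}.
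\end{equation}
The variables $\alpha$ and $\delta$ are the numbers of upward and downward steps of this path.

Besides the constant $c$ of~\eqref{omega}, we use
$$
\lambda=\frac{1+\rho}{2}=\frac1{1+c},\qquad q=\frac{4\rho}{(1+\rho)^2}=\frac{\rho}{\lambda^2}<1.
$$

\section{Generating function of the number of arrivals}\label{generating}

We express the generating function of $\alpha$ through
\begin{equation}\label{defK}
K(s)=\int_0^\infty\frac{s\,e^{-v/s}}{\Delta(s,v)}\,dv,\qquad
\Delta(s,v)=(c+s)^2e^{v}-(c-s)^2e^{-v}.
\end{equation}

\subsection{First step equations}

\begin{lemma}\label{lemgen}
For $0<z<1$ and $s=\sqrt{1-qz}$,
$$
\E(z^\alpha)=\frac{4c}{\lambda}\,\frac{K(s)}{s}.
$$
\end{lemma}

\begin{proof}
Conditioning on the first event shows that $f_n=\E(z^\alpha\mid N_0=n)$ satisfies
\begin{equation}\label{rec}
(n+1)(1+\rho)f_n=(n+1)\rho zf_{n+1}+nf_{n-1}+1,\qquad n\geq0,
\end{equation}
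where the term $nf_{n-1}$ is absent for $n=0$. There is only one bounded solution, because the supremum norm $d$ of the difference of two of them satisfies $(1+\rho)d\leq(1+\rho z)d$.

To construct it, let $U(t)$ and $V(t)$ solve
\begin{equation}\label{system}
U'=V,\qquad V'=(1+\rho)V-\rho zU,\qquad U(0)=V(0)=1.
\end{equation}
With $D=V-U$, this reads $U'=U+D$ and $D'=\rho(1-z)U+\rho D$. The coefficients and initial values are nonnegative, so $0\leq U\leq V$ for $t\geq0$. Hence $V'\geq V$ and $V\geq e^t$. The functions $p_n=U^n/V^{n+1}$ thus satisfy $0\leq p_n(t)\leq e^{-t}$ and $p_n(0)=1$, and~\eqref{system} gives
$$
p_n'=np_{n-1}-(n+1)(1+\rho)p_n+(n+1)\rho zp_{n+1}.
$$
Integrating over $(0,\infty)$ shows that $\int_0^\infty p_n(t)\,dt$ is a bounded solution of~\eqref{rec}, so it equals $f_n$. Summing a geometric series, we get
\begin{equation}\label{genw}
\E(z^\alpha)=\sum_{n=0}^\infty(1-\rho)\rho^nf_n=(1-\rho)\int_0^\infty\frac{dt}{w(t)},\qquad w=V-\rho U.
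\end{equation}

The system~\eqref{system} has trace $2\lambda$ and determinant $\rho z=\lambda^2(1-s^2)$, so its eigenvalues are $\lambda(1\pm s)$. The initial values $w(0)=1-\rho=2\lambda c$ and $w'(0)=1-\rho z=\lambda^2(2c+c^2+s^2)$ then give
$$
w(t)=\frac{\lambda}{2s}\,e^{\lambda t}\,\Delta(s,\lambda st).
$$
It remains to put $v=\lambda st$ in~\eqref{genw}.
\end{proof}

\subsection{Integral representation}

\begin{lemma}\label{lemK}
For real $s>0$,
$$
\frac{K(s)}{s}=\int_0^\infty\frac{\tau\,\omega(\tau)}{s^2+\tau^2}\,d\tau.
$$
\end{lemma}

\begin{proof}
Let $\sigma\neq0$ with $\Re\sigma\geq0$, and let $v\geq0$. As a difference of two squares,
$$
\Delta(\sigma,v)=4\cosh^2\tfrac v2\,\left(\sigma+c\tanh\tfrac v2\right)\left(c+\sigma\tanh\tfrac v2\right).
$$
The last two factors have moduli at least $|\sigma|$ and $c$, and $|e^{-v/\sigma}|\leq1$. The integrand of $K(\sigma)$ is therefore dominated by $1/(4c\cosh^2\frac v2)$. It follows that $K$ is bounded and continuous on $\{\Re\sigma\geq0\}\setminus\{0\}$ and holomorphic in the interior.

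Integrate $K(\sigma)/(s^2-\sigma^2)$ upward along the line $\Re\sigma=\varepsilon\in(0,s)$. Closing the contour to the right, around the pole $\sigma=s$, gives the value $i\pi K(s)/s$. As $\varepsilon\to0$, dominated convergence yields Poisson's formula
\begin{equation}\label{poisson}
\frac{K(s)}{s}=\frac1\pi\int_0^\infty\frac{K(i\tau)+K(-i\tau)}{s^2+\tau^2}\,d\tau.
\end{equation}

Fix $\tau>0$ and let $\phi=\arctan(\tau/c)\in(0,\frac\pi2)$, so that $\Delta(i\tau,v)=2(c^2+\tau^2)\sinh(v+2i\phi)$. The integrand in~\eqref{defK} is unchanged by $(s,v)\mapsto(-s,-v)$. The two boundary values therefore combine into one integral over the real line:
$$
K(i\tau)+K(-i\tau)=\frac{i\tau}{2(c^2+\tau^2)}\,I,\qquad
I=\int_{-\infty}^\infty\frac{e^{iv/\tau}}{\sinh(v+2i\phi)}\,dv.
$$
The shift $v\mapsto v+i\pi$ multiplies the integrand of $I$ by $-e^{-\pi/\tau}$. In the strip $0\leq\Im v\leq\pi$, this integrand decays exponentially at both ends. Its only pole there is $v=i(\pi-2\phi)$, with residue $-e^{(2\phi-\pi)/\tau}$. Hence
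$$
(1+e^{-\pi/\tau})\,I=-2\pi i\,e^{(2\phi-\pi)/\tau}.
$$
This says that $K(i\tau)+K(-i\tau)=\pi\tau\,\omega(\tau)$, and~\eqref{poisson} completes the proof.
\end{proof}

\section{Computation of distributions}\label{distributions}

All statements below concern the stationary queue of Section~\ref{model}, with $0<\rho<1$. The first two do not depend on Section~\ref{generating}.

\begin{proposition}\label{propsym}
The pairs $(\alpha,\delta)$ and $(\delta,\alpha)$ have the same distribution. In particular, $\alpha\stackrel{d}{=}\delta$.
\end{proposition}

\begin{proof}
With $\pi_n=(n+1)\rho^n$, the probability~\eqref{path} reads
$$
\frac{1-\rho}{1+\rho}\;\frac{\pi_{n_0}\,a_{n_0,n_1}\cdots a_{n_{k-1},n_k}}{(n_0+1)(n_k+1)}.
$$
Since $\pi_na_{n,n+1}=\pi_{n+1}a_{n+1,n}$, it does not change when the path is read backwards. This reversal exchanges upward and downward steps.
\end{proof}

The series in~\cite{GQ} is stated in terms of the polynomials defined by $Q_0=1$ and
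\begin{equation}\label{defQ}
xQ_n(x)=\sum_{m\geq0}a_{n,m}Q_m(x),\qquad n\geq0,
\end{equation}
and of the measure
$$
d\psi(x)=\frac{\sin\theta\;e^{(\theta-\frac\pi2)\cot\theta}}{\cosh\left(\frac\pi2\cot\theta\right)}\,d\theta,\qquad x=\sqrt q\cos\theta,\quad0<\theta<\pi.
$$
The polynomials $P_n(\xi)=\rho^{n/2}Q_n(\sqrt q\,\xi)$ are the Pollaczek polynomials with recursion $(n+1)P_{n+1}=2(n+1)\xi P_n-nP_{n-1}$. Their classical orthogonality relation \cite[Appendix]{Szego} states that $\int Q_nQ_m\,d\psi$ equals $1/\pi_n$ if $m=n$, and $0$ otherwise. We quote this relation, as~\cite{GQ} does. It is used only in the next proposition, on which nothing else depends.

\begin{proposition}\label{propseries}
For every $j\geq0$,
$$
\P(\alpha=j)=\frac{1-\rho}{1+\rho}\sum_{n=0}^\infty\sum_{m=0}^{j+n}\rho^{m+n}\int_{-\sqrt q}^{\sqrt q}x^{2j+n-m}Q_m(x)Q_n(x)\,d\psi(x).
$$
\end{proposition}

\begin{proof}
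A path from $n$ to $m$ has $j$ upward steps exactly when its length is $k=2j+n-m$, and then $m\leq j+n$. By~\eqref{path}, these paths have total probability $\frac{1-\rho}{1+\rho}\,\rho^n(A^k)_{n,m}/(m+1)$. Iterating~\eqref{defQ} gives the finite expansion $x^kQ_n=\sum_\ell(A^k)_{n,\ell}Q_\ell$, whence $(A^k)_{n,m}/(m+1)=\rho^m\int x^kQ_mQ_n\,d\psi$. Now sum over $m$ and $n$.
\end{proof}

We turn to the single integral and to the asymptotic behavior.

\begin{proposition}\label{propexact}
For every $j\geq0$, the probability $\P(\alpha=j)=\P(\delta=j)$ is given by Equation~\eqref{exact}.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lemgen} and~\ref{lemK}, for $0<z<1$,
$$
\E(z^\alpha)=\frac{4c}{\lambda}\int_0^\infty\frac{\tau\,\omega(\tau)}{1+\tau^2-qz}\,d\tau
=\sum_{j=0}^\infty z^j\,\frac{4c}{\lambda}\,q^j\int_0^\infty\frac{\tau\,\omega(\tau)}{(1+\tau^2)^{j+1}}\,d\tau,
$$
all terms being positive. Identify the coefficients, note that $4c/\lambda=8(1-\rho)/(1+\rho)^2$, and use Proposition~\ref{propsym}.
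\end{proof}

\begin{proposition}\label{propasymp}
For fixed $\rho\in(0,1)$, the estimate~\eqref{asymp} holds as $j\to\infty$.
\end{proposition}

\begin{proof}
The substitution $1+\tau^2=e^x$ turns~\eqref{exact} into
$$
\P(\delta=j)=q^j\int_0^\infty h(x)\,e^{-jx-\pi/\sqrt x}\,dx,\qquad
h(x)=\frac{2c}{\lambda}\,\omega\left(\sqrt{e^x-1}\right)e^{\pi/\sqrt x}.
$$
As $x\to0$, we have $\tau=\sqrt x\,(1+O(x))$, hence $1/\tau-1/\sqrt x\to0$. By~\eqref{omega},
$$
h(0+)=\frac{2}{\lambda c}\,e^{2/c}=\frac4{1-\rho}\,e^{2\frac{1+\rho}{1-\rho}}.
$$
Since $h$ is continuous and tends to $0$ at infinity, it is bounded.

Put $L=j^{1/3}$, $x=u/L^2$ and $g(u)=u+\pi/\sqrt u$. Then
\begin{equation}\label{scaled}
\P(\delta=j)=\frac{q^j}{L^2}\int_0^\infty h(u/L^2)\,e^{-Lg(u)}\,du.
\end{equation}
The strictly convex function $g$ has its minimum at $u_0=(\pi/2)^{2/3}$, where $g(u_0)=3u_0$ and $g''(u_0)=3/(2u_0)$. The range $u>2u_0$ contributes $O(e^{-Lg(2u_0)})$ to the integral, because $h$ is bounded and $e^{-g}$ is integrable. This is negligible, as $g(2u_0)>g(u_0)$. On $(0,2u_0]$, the factor $h(u/L^2)$ tends uniformly to $h(0+)$. By Laplace's method, the integral in~\eqref{scaled} is therefore equivalent to
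$$
h(0+)\sqrt{\frac{2\pi}{Lg''(u_0)}}\;e^{-Lg(u_0)}
=h(0+)\sqrt{\frac83\left(\frac\pi2\right)^{5/3}}\;L^{-1/2}\,e^{-3u_0L}.
$$
Since $L^{-5/2}=j^{-5/6}$, this is~\eqref{asymp}.
\end{proof}

\section{Conclusion}\label{conclusion}

Propositions~\ref{propsym}, \ref{propseries} and~\ref{propasymp} recover the main result of~\cite{GQ} for every load $0<\rho<1$, with the same constants. The equality in distribution reflects a symmetry of individual paths. The asymptotic behavior can be read from Equation~\eqref{exact}: the geometric factor stands in front of the integral, and the exponent $j^{1/3}$ comes from the balance between $(1+\tau^2)^{-j}$ and $e^{-\pi/\tau}$. Since $\omega$ is positive, the same equation shows that the common law of $\alpha$ and $\delta$ is a mixture of geometric laws with ratios in $(0,q)$.

\end{document}
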